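\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bN}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lo}{{\lambda^o}}
\newcommand{\eps}{\varepsilon}

\title[Stationary measures under resetting: a last-jump proof]
{Stationary measures of a self-exciting Markov process with resetting:
a last-jump proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

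\begin{document}

\begin{abstract}
We give a short proof of a theorem of Callegaro, \c{C}etin and D'Auria on a
self-exciting model of cyber attacks with resetting. If a reset occurs almost
surely from every state, then the attack count and the intensity form a Harris
recurrent process, whose $\sigma$-finite invariant measure is unique up to
scaling and is given by an explicit recursion. Uniqueness and the recursion come
from a single identity, obtained by splitting a path at its last jump. We also
give an elementary sufficient condition for a finite mean reset time, and we
correct a ruin-type criterion and a normalising constant of the original paper.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Cyber attacks tend to come in clusters \cite{Baldwin}, and self-exciting point
processes in the tradition of Hawkes \cite{Hawkes} are a common model for their
arrivals \cite{Bessy}. A firm exposed to such attacks has to decide how far a
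cluster may develop before it intervenes. Callegaro, \c{C}etin and D'Auria
\cite{CCD} describe this decision by a piecewise-deterministic Markov process
(PDMP). The attack intensity $\Lambda$ relaxes to a level $\beta$ at speed
$\alpha\ge0$ and rises at each attack, by a random amount whose law depends on
the number $N$ of attacks since the last intervention. When an attack would take
$\Lambda$ to a threshold $A$ or beyond, the pair $Y=(N,\Lambda)$ is reset to
$(0,\lo)$. The long-run loss of the firm is governed by the stationary behaviour
of $Y$.

The main result of \cite{CCD}, stated there as Theorems 4.1--4.4, assumes that
the reset time is almost surely finite from every state. It asserts that $Y$ is
Harris recurrent, that the occupation measure of one cycle is its only invariant
measure up to scaling, and that this measure is given by explicit recursive
formulae. The process is constructed by the Hille--Yosida theorem, and existence
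and uniqueness are deduced from Kaspi and Mandelbaum \cite{KM}. The formulae are
then derived from the generator, separately in three parameter regimes. For
$\alpha>0$ this involves postulating densities of finite variation, integrating
by parts, identifying singular parts and boundary values, and solving
differential equations that degenerate at $\beta$.

We prove the same result, under the same assumption and including the case of
infinite mass, without these steps. Let $J$ be the kernel of jump rates, and let
$U$ be the kernel that gives the expected occupation time before the next jump.
Splitting a path at its last jump shows that every $\sigma$-finite invariant
measure satisfies
\begin{equation}\label{e:key}
\mu=\mu JU .
\end{equation}
The level $\{N=n\}$, $n\ge1$, is entered only from the level below, and
$\{N=0\}$ is entered at a single point. Thus \eqref{e:key} computes $\mu$ level
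by level from one constant, so it is both the uniqueness statement and the
recursion. One change of variables evaluates $U$ and yields the formulae in all
three regimes. Existence and recurrence follow from the usual cycle argument,
which we include. The tools are the Markov property, Tonelli's theorem and the
strong law of large numbers.

Two complements accompany the proof. First, the mean reset time is finite
whenever the jumps exceed some fixed size with probability bounded away from
zero. This gives the ruin-type criterion \cite[Theorem 3.2]{CCD} as stated for
negative exponents. For positive exponents we need an additional uniform
integrability hypothesis, and Example~\ref{ex:counter} shows that the criterion
is false if it is simply omitted. Second, for exponential jumps with $\alpha>0$
and $\lo=\beta$, we obtain the density of \cite[Theorem 5.1]{CCD} from a
first-order equation in place of a second-order one, and we correct its
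normalising constant. We do not revisit the criteria of \cite{CCD} that are
specific to $\alpha=0$, or the optimisation over $A$.

The ingredients have a long history. For probability measures, \eqref{e:key} is
part of Costa's correspondence between a PDMP and its post-jump chain
\cite{Costa}, \cite[Section 34]{Davis}, which is the closest earlier work; see
also Czapla \cite{Czapla} for Polish state spaces, and Biedrzycka and
Tyran-Kami\'nska \cite{BT} for densities. A check of the case $\alpha=0$ through
the embedded chain is mentioned in the introduction of \cite{CCD}. The proofs in
\cite{Costa,Davis,Czapla} rely on a generator whose domain separates measures.
We need only the identity \eqref{e:key}, and we prove it directly for
$\sigma$-finite measures. The last-jump decomposition that we use is the
integrated forward equation, which for pure jump processes goes back to Feller
\cite{Feller}; the last renewal equation of stochastic resetting \cite{EMS} is a
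close relative. The cycle argument is classical
\cite[Chapters VI and VII]{Asmussen}, and the use of resets as regeneration
times is taken from \cite{CCD}. The exponential case uses the level-crossing
balance of Brill and Posner \cite{BP}, studied for PDMPs by Borovkov and Last
\cite{BL}. Our contribution is the observation that, in this model, the
last-jump decomposition replaces both the general uniqueness theory and the
analysis of the stationary equation.

Section~\ref{sec:model} constructs the process and computes $U$.
Section~\ref{sec:reset} concerns the reset time. The main result is in
Section~\ref{sec:stat}, which can be read straight after
Section~\ref{sec:model}. Section~\ref{sec:exp} treats exponential jumps, and two
short computations are placed in the appendix.

\section{The process with resetting: construction via sample paths}
\label{sec:model}

Fix $\alpha\ge0$ and $0<\lo\le\beta<A<\infty$, and put
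\[
I=[\lo,A),\qquad S=\bN_0\times I,\qquad y^*=(0,\lo).
\]
For $n\ge1$ let $G_n$ be a probability measure on $(0,\infty)$. It is the law of
the increase $\xi_n$ of the intensity at the $n$th attack after a reset. In
\cite{CCD} one has $\xi_n=\ell(n,Z_n)$, where $Z_n$ is the damage caused by the
attack, but we allow arbitrary $G_n$. The cumulative damage does not affect $Y$
and is left out. All functions and sets are Borel. Kernels act on functions to
their right and on measures to their left, and $\mu f=\int f\,d\mu$.

\subsection{The transition semigroup}
Between attacks $N$ is constant and $\Lambda$ follows the flow
\[
\phi_t(x)=\beta+(x-\beta)e^{-\alpha t},
\]
which maps $I$ injectively into itself. In state $(n,x)$ attacks occur at rate
$x$. At an attack a fresh size $u$ is drawn from $G_{n+1}$. The new state is
$(n+1,x+u)$ if $x+u<A$. Otherwise it is $y^*$, and the attack is called a
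\emph{reset}. The two mechanisms are described by the kernels
\begin{align*}
V_tf(n,x)&=\exp\Big(-\int_0^t\phi_s(x)\,ds\Big)f(n,\phi_t(x)),\\
Jf(n,x)&=x\int_{(0,A-x)}f(n+1,x+u)\,G_{n+1}(du)
        +x\,G_{n+1}([A-x,\infty))\,f(y^*).
\end{align*}
From a state $y$, the waiting time for the next attack and the state just after
it have joint law $dt\,V_tJ(y,dy')$. Repeating this step is the standard
construction of a PDMP \cite{Davis}. The attack rate lies between $\lo$ and $A$,
so attacks do not accumulate and each waiting time has conditional mean at most
$1/\lo$. The resulting process $Y=(N,\Lambda)$ is Markov for the filtration
generated by its path and the attack times, and it starts afresh at each attack.
We write $\P^y$ for its law from $y$, $(P_t)$ for its semigroup and $T_A$ for
the time of the first reset.

Summing over the number and the times of the attacks before $t$ gives
\begin{equation}\label{e:series}
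P_t=V_t+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}
V_{t_1}JV_{t_2-t_1}\cdots JV_{t-t_k}\,dt_1\cdots dt_k .
\end{equation}
If the time $s=t_k$ of the last attack is held fixed, the factors to the left of
the last $J$ add up to $P_s$. This is the \emph{last-jump decomposition}
\begin{equation}\label{e:last}
P_t=V_t+\int_0^tP_sJV_{t-s}\,ds .
\end{equation}

\begin{remark}
In \cite{CCD} the process $Y$ is specified by its generator, which in our
notation is $\alpha(\beta-\lambda)\partial_\lambda f-\lambda f+Jf$. The two
descriptions agree. Indeed, let $(\tilde P_t)$ be a Markov semigroup with this
generator, and let $f$ be $C^1$ on $[\lo,A]$ and zero for large $n$. Then
$\frac{d}{ds}\tilde P_sV_{t-s}f=\tilde P_sJV_{t-s}f$, so the kernels
$\tilde P_t$ satisfy \eqref{e:last}. Iteration gives \eqref{e:series}, the
remainder after $k$ steps having mass at most $(At)^k/k!$.
\end{remark}

\subsection{Occupation between two attacks}
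Let $U=\int_0^\infty V_t\,dt$. This kernel neither changes nor depends on $n$,
so we also regard it as a kernel on $I$. For $\alpha>0$ and $\lambda\ne\beta$
put
\[
F(\lambda)=e^{-\lambda/\alpha}\,|\lambda-\beta|^{1-\beta/\alpha}.
\]

\begin{proposition}\label{p:U}
If $\alpha=0$ or $x=\beta$, then $U(x,\cdot)=\delta_x/x$. Otherwise $U(x,\cdot)$
is carried by the open interval between $x$ and $\beta$, on which
\begin{equation}\label{e:U}
U(x,d\lambda)
=e^{(\lambda-x)/\alpha}\Big(\frac{\lambda-\beta}{x-\beta}\Big)^{\beta/\alpha}
\frac{d\lambda}{\alpha|\lambda-\beta|}
=\frac{F(x)}{\alpha|x-\beta|F(\lambda)}\,d\lambda .
\end{equation}
\end{proposition}

\begin{proof}
In the first case $V_t(x,\cdot)=e^{-xt}\delta_x$. In the second, substitute
$\lambda=\phi_t(x)$ and use
\[
\int_0^t\phi_s(x)\,ds=\beta t+\frac{x-\lambda}{\alpha},\qquad
e^{-\alpha t}=\frac{\lambda-\beta}{x-\beta},\qquad
dt=\frac{|d\lambda|}{\alpha|\lambda-\beta|}.\qedhere
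\]
\end{proof}

\section{Conditions for a finite mean reset time}\label{sec:reset}

A quick succession of attacks that are not too small forces a reset. This gives
a criterion that holds for every $\alpha\ge0$ and needs no moments.

\begin{theorem}\label{t:reset}
Suppose that
\begin{equation}\label{e:nondeg}
p:=\inf_{n\ge1}G_n([\delta,\infty))>0\quad\text{for some }\delta>0,
\end{equation}
as is always the case when $G_n$ does not depend on $n$. Then
$\sup_{y}\E^y[T_A]<\infty$.
\end{theorem}

\begin{proof}
Choose an integer $m$ with $m\delta\ge(1+\alpha)A$. From any state, with
probability at least $q=p^m(1-e^{-\lo/m})^m$, each of the first $m$ attacks has
waiting time at most $1/m$ and size at least $\delta$. The flow lowers $\Lambda$
by at most $\alpha A$ in one unit of time, so one of these attacks is then a
reset. The Markov property gives $\P^y(T_A>k)\le(1-q)^k$ for $k\in\bN_0$, whence
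$\E^y[T_A]\le1/q$.
\end{proof}

To compare this with the ruin-type conditions of \cite{CCD}, let
$\varphi_n(t)=\E[e^{t\xi_n}]$.

\begin{corollary}\label{c:ruin}
Let $\alpha>0$, and let $r:\bN_0\to\R$ satisfy $0<\eps\le|r(n)|\le R<\infty$ for
all $n$. Then $\sup_y\E^y[T_A]<\infty$ in each of the following cases:
\begin{enumerate}[(a)]
\item $r<0$ and $\varphi_{n+1}(r(n+1))\le1+\alpha r(n)$ for all $n\ge0$;
\item $r>0$, $\varphi_{n+1}(r(n+1))\ge1+\alpha r(n)$ for all $n\ge0$, and the
variables $e^{r(n)\xi_n}$, $n\ge1$, are uniformly integrable.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the variables $W_n=|e^{r(n)\xi_n}-1|$ are uniformly integrable and
$\E[W_n]\ge\alpha\eps$. Take $\delta>0$ with $e^{R\delta}-1\le\alpha\eps/2$.
Then $\E[W_n;\,\xi_n\ge\delta]\ge\alpha\eps/2$ for every $n$, and uniform
integrability forces \eqref{e:nondeg}.
\end{proof}

In place of uniform integrability, \cite[Theorem 3.2]{CCD} asks only for
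$\sup_n\varphi_n(r(n))<\infty$. This is not enough.

\begin{example}\label{ex:counter}
Let $\alpha>0$, let the $Z_n$ be independent and uniform on $[0,1]$, and let
$\xi_n=\ell(n,Z_n)$ with
\[
\ell(n,z)=(A-\beta)2^{-n}+c_n\,(z-1+2^{-n-1})^+ .
\]
By continuity we can choose $c_n>0$ so that $\varphi_n(1)=e^{A-\beta}+\alpha$.
Then $r\equiv1$ meets every hypothesis of \cite[Theorem 3.2]{CCD}. However, with
probability at least $1-\sum_{n\ge1}2^{-n-1}=1/2$ we have
$\xi_n=(A-\beta)2^{-n}$ for all $n$. On this event the intensity started from
$y^*$ is at most $\beta+\xi_1+\dots+\xi_n<A$ after $n$ attacks. Hence
$\P^{y^*}(T_A=\infty)\ge1/2$.
\end{example}

\section{Stationary measures via the last jump}\label{sec:stat}

We work under the hypothesis of \cite[Section 4]{CCD}, and we do not assume
\eqref{e:nondeg}.

\begin{assumption}\label{a:reset}
$\P^y(T_A<\infty)=1$ for every $y\in S$.
\end{assumption}

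A measure $\mu$ on $S$ is \emph{invariant} if $\mu P_t=\mu$ for all $t\ge0$. We
write $\mu(n,\cdot)$ for its restriction to level $n$, viewed as a measure on
$I$. The occupation measure of one cycle is
\[
\Pi(B)=\E^{y^*}\int_0^{T_A}\ind_B(Y_s)\,ds .
\]
Its total mass is $\E^{y^*}[T_A]$, so it is finite exactly when this mean is.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:reset} hold.
\begin{enumerate}[(i)]
\item The measure $\Pi$ is $\sigma$-finite and invariant.
\item Every $\sigma$-finite invariant measure $\mu$ equals $K_0\Pi$, where
\begin{equation}\label{e:K0}
K_0=\sum_{n\ge1}\int_I\lambda\,G_n([A-\lambda,\infty))\,\mu(n-1,d\lambda)<\infty .
\end{equation}
Its levels are $\mu(n,\cdot)=\nu_nU$, where
\begin{equation}\label{e:rec}
\nu_0=K_0\delta_{\lo},\qquad
\nu_n=\big(G_n*[\lambda\,\mu(n-1,d\lambda)]\big)\big|_I,\quad n\ge1 .
\end{equation}
\item The process $Y$ is Harris recurrent: if $\Pi(B)>0$, then
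$\int_0^\infty\ind_B(Y_s)\,ds=\infty$, $\P^y$-a.s.\ for every $y$. If moreover
$\Pi(S)<\infty$, then $t^{-1}\int_0^tf(Y_s)\,ds\to\Pi f/\Pi(S)$, $\P^y$-a.s.\
for every $y$ and every bounded $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A cycle spends at most one waiting time on each level, so
$\Pi(n,I)\le1/\lo$. Let $f\ge0$ be bounded. The Markov property gives
$\Pi P_tf=\E^{y^*}\int_0^{T_A}f(Y_{s+t})\,ds$. Splitting $[0,T_A+t]$ once at $t$
and once at $T_A$, we get
\[
\E^{y^*}\int_0^tf(Y_s)\,ds+\Pi P_tf
=\Pi f+\E^{y^*}\int_{T_A}^{T_A+t}f(Y_s)\,ds .
\]
The outer terms are finite, and they are equal because $Y$ restarts from $y^*$
at $T_A$. Thus $\Pi P_t=\Pi$.

(ii) Integrate \eqref{e:last} against $\mu$. By invariance and Tonelli's
theorem,
\[
\mu(B)=\mu V_t(B)+\int_0^t\mu JV_s(B)\,ds .
\]
As $t\to\infty$ the integral increases to $\mu JU(B)$. The term $\mu V_t(B)$
tends to zero for two kinds of sets.
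\begin{itemize}
\item If $\mu(B)<\infty$ and the flow fixes every point of $B$, then
$V_t\ind_B\le e^{-\lo t}\ind_B$, since the flow is injective.
\item If $\alpha>0$ and $|\lambda-\beta|\ge\eps>0$ on $B$, then $V_t\ind_B=0$ as
soon as $Ae^{-\alpha t}<\eps$.
\end{itemize}
Since $\mu$ is $\sigma$-finite, every set is a countable disjoint union of sets
of these two kinds. Hence $\mu=\mu JU$.

By the definition of $J$, level $n$ of $\mu J$ is the measure $\nu_n$ of
\eqref{e:rec}, with $K_0\in[0,\infty]$ the sum in \eqref{e:K0}. As $U$ preserves
levels, $\mu(n,\cdot)=\nu_nU$. In particular $\mu(0,\cdot)=K_0U(\lo,\cdot)$,
and $\sigma$-finiteness forces $K_0<\infty$. The recursion now determines $\mu$
from $K_0$, and does so linearly. By (i) it applies to $\Pi$. The constant of
$\Pi$ is $1$, because a cycle is on level $0$ exactly until its first attack, so
that $\Pi(0,\cdot)=U(\lo,\cdot)$. Therefore $\mu=K_0\Pi$.

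(iii) Under any $\P^y$ the reset times $R_1<R_2<\cdots$ are finite, and they cut
the path after $R_1$ into independent copies of the cycle from $y^*$. For
bounded $f\ge0$, the strong law of large numbers gives
\[
\frac1k\int_0^{R_k}f(Y_s)\,ds\to\Pi f\in[0,\infty]\qquad\P^y\text{-a.s.}
\]
Taking $f=\ind_B$ proves recurrence, and taking $f=1$ gives $R_k/k\to\Pi(S)$.
If $\Pi(S)<\infty$, the limit of the time averages follows by placing $t$
between consecutive reset times.
\end{proof}

\begin{remark}
A non-zero $\sigma$-finite invariant measure $\mu$ can exist only if
$\P^{y^*}(T_A<\infty)=1$. Indeed, the derivation of \eqref{e:rec} did not use
Assumption~\ref{a:reset}, and we may scale $\mu$ so that $K_0=1$. The states
just after the attacks form a Markov chain with kernel $UJ$. So $\nu_n$ is the
$\P^{y^*}$-law of $\Lambda$ after $n$ attacks, restricted to the event that none
of them is a reset. The $n$th term of \eqref{e:K0} is then the probability that
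the $n$th attack is the first reset, whence $1=\P^{y^*}(T_A<\infty)$. In
particular, the process of Example~\ref{ex:counter} has no stationary
distribution.
\end{remark}

Inserting Proposition~\ref{p:U} into the recursion gives the formulae of
\cite[Theorems 4.2--4.4]{CCD}. Whenever $\mu(n-1,\cdot)$ has a density
$\pi(n-1,\cdot)$, we write
\[
p(n-1,\lambda)=\int_{(0,\lambda-\lo)}(\lambda-u)\,\pi(n-1,\lambda-u)\,G_n(du).
\]

\begin{theorem}\label{t:explicit}
Let Assumption~\ref{a:reset} hold, and let $\mu=K_0\Pi$ with $0<K_0<\infty$.
\begin{enumerate}[(a)]
\item If $\alpha>0$ and $\lo<\beta$, every $\mu(n,\cdot)$ has a density
$\pi(n,\cdot)$, where
\[
\pi(0,\lambda)=\ind_{\{\lambda<\beta\}}\frac{K_0}{\alpha(\beta-\lo)}
\Big(\frac{\beta-\lambda}{\beta-\lo}\Big)^{\beta/\alpha-1}e^{(\lambda-\lo)/\alpha}
\]
and, for $n\ge1$,
\begin{equation}\label{e:pin}
\pi(n,\lambda)=
\begin{cases}
\displaystyle\frac1{F(\lambda)}\int_{\lo}^{\lambda}
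\frac{F(x)\,p(n-1,x)}{\alpha(\beta-x)}\,dx,&\lambda<\beta,\\[3ex]
\displaystyle\frac1{F(\lambda)}\int_{\lambda}^{A}
\frac{F(x)\,p(n-1,x)}{\alpha(x-\beta)}\,dx,&\lambda>\beta.
\end{cases}
\end{equation}
\item If $\alpha>0$ and $\lo=\beta$, then $\mu(0,\cdot)=(K_0/\beta)\delta_\beta$.
The other levels have densities on $(\beta,A)$, given by
\[
\pi(1,\lambda)=\frac{K_0}{\alpha}\int_{(\lambda-\beta,\,A-\beta)}
\frac{F(\beta+u)}{uF(\lambda)}\,G_1(du)
\]
and by the second line of \eqref{e:pin} for $n\ge2$.
\item If $\alpha=0$, then for every $n\ge0$
\[
\mu(n,d\lambda)=\frac{K_0}{\lambda}\,
(\delta_{\lo}*G_1*\dots*G_n)(d\lambda)\quad\text{on }I.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The substitution is carried out in Appendix~\ref{app:explicit}.
\end{proof}

\section{An explicit case: exponential jumps}\label{sec:exp}

For exponential jumps the levels can be summed. Write
$(b)_k=b(b+1)\cdots(b+k-1)$.

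\begin{theorem}\label{t:exp}
Let $\alpha>0$ and $\lo=\beta$, and let every $G_n$ be exponential with rate
$\theta>0$. Put $b=\beta/\alpha$ and $c=\theta-1/\alpha$. Then $Y$ has a unique
stationary distribution. Under it $\Lambda$ has law
$(K_0/\beta)\delta_\beta+\pi(\lambda)\,d\lambda$, where
\begin{equation}\label{e:piexp}
\pi(\lambda)=\frac{K_0\theta}{\alpha(\lambda-\beta)}\int_\lambda^A
\Big(\frac{\lambda-\beta}{u-\beta}\Big)^{b}e^{c(u-\lambda)}\,du,
\qquad\beta<\lambda<A,
\end{equation}
and
\begin{equation}\label{e:K3}
\frac{K_0}{\beta}=\frac{\alpha}{\alpha+\beta\theta K_3},\qquad
K_3=\sum_{k\ge1}\frac{c^{k-1}(A-\beta)^k}{k\,(b)_k}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\begin{remark}
For $c=0$ we get $K_3=\alpha(A-\beta)/\beta$, as in \cite[Theorem 5.1]{CCD}. For
$c\ne0$ the series equals
$c^{-1}\partial_a\,{}_1F_1(a;b;c(A-\beta))|_{a=0}$, where ${}_1F_1$ is Kummer's
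function. The value of $K_3$ printed in \cite{CCD} for this case should
therefore be divided by $1/\alpha-\theta$. The control problem solved there has
$c=0$ and is not affected by this factor.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.

\bibitem{Baldwin}
A.~Baldwin, I.~Gheyas, C.~Ioannidis, D.~Pym and J.~Williams, Contagion in cyber
security attacks, \emph{J. Oper. Res. Soc.} 68 (2017), 780--791.

\bibitem{Bessy}
Y.~Bessy-Roland, A.~Boumezoued and C.~Hillairet, Multivariate Hawkes process for
cyber insurance, \emph{Ann. Actuar. Sci.} 15 (2021), 14--39.

\bibitem{BT}
W.~Biedrzycka and M.~Tyran-Kami\'nska, Existence of invariant densities for
semiflows with jumps, arXiv:1510.03633, 2015.

\bibitem{BL}
K.~A. Borovkov and G.~Last, On level crossings for a general class of
piecewise-deterministic Markov processes, \emph{Adv. Appl. Probab.} 40 (2008),
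815--834.

\bibitem{BP}
P.~H. Brill and M.~J.~M. Posner, Level crossings in point processes applied to
queues: single-server case, \emph{Oper. Res.} 25 (1977), 662--674.

\bibitem{CCD}
G.~Callegaro, U.~\c{C}etin and B.~D'Auria, A class of Markov processes with
resetting and applications to cybersecurity, arXiv:2607.10708, July 2026.

\bibitem{Costa}
O.~L.~V. Costa, Stationary distributions for piecewise-deterministic Markov
processes, \emph{J. Appl. Probab.} 27 (1990), 60--73.

\bibitem{Czapla}
D.~Czapla, On the existence and uniqueness of stationary distributions for some
piecewise deterministic Markov processes with state-dependent jump intensity,
arXiv:2303.11576, 2023.

\bibitem{Davis}
M.~H.~A. Davis, \emph{Markov Models and Optimization}, Chapman \& Hall, 1993.

\bibitem{EMS}
M.~R. Evans, S.~N. Majumdar and G.~Schehr, Stochastic resetting and
applications, \emph{J. Phys. A} 53 (2020), 193001.

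\bibitem{Feller}
W.~Feller, On the integro-differential equations of purely discontinuous Markoff
processes, \emph{Trans. Amer. Math. Soc.} 48 (1940), 488--515.

\bibitem{Hawkes}
A.~G. Hawkes, Spectra of some self-exciting and mutually exciting point
processes, \emph{Biometrika} 58 (1971), 83--90.

\bibitem{KM}
H.~Kaspi and A.~Mandelbaum, On Harris recurrence in continuous time,
\emph{Math. Oper. Res.} 19 (1994), 211--222.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{t:explicit}}\label{app:explicit}
In each case $\mu(0,\cdot)=K_0U(\lo,\cdot)$ is read from Proposition~\ref{p:U}.

Let $\alpha>0$. By \eqref{e:U} and Tonelli's theorem, if $\nu_n$ has no atom at
$\beta$, then $\mu(n,\cdot)=\nu_nU$ has density
\[
\pi(n,\lambda)=\frac1{F(\lambda)}\int\frac{F(x)}{\alpha|x-\beta|}\,\nu_n(dx),
\]
the integral being over $[\lo,\lambda)$ for $\lambda<\beta$ and over
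$(\lambda,A)$ for $\lambda>\beta$. In case (b) this applies to
$\nu_1=K_0(\delta_\beta*G_1)|_I$, because $\xi_1>0$, and gives $\pi(1,\cdot)$.
Whenever $\mu(n-1,\cdot)$ has a density, \eqref{e:rec} shows that $\nu_n$ has
density $p(n-1,\cdot)$, and the display becomes \eqref{e:pin}. Induction proves
(a) and (b).

If $\alpha=0$, then $\lambda\,\mu(n,d\lambda)=\nu_n(d\lambda)$, so \eqref{e:rec}
reads $\nu_n=(G_n*\nu_{n-1})|_I$. The jumps are positive, so it is enough to
restrict to $I$ after the last convolution. This proves (c).\qed

\subsection{Proof of Theorem~\ref{t:exp}}\label{app:exp}
Theorems~\ref{t:reset} and~\ref{t:main} give a unique invariant probability
measure. By Theorem~\ref{t:explicit}(b), its second marginal has the form
$m=(K_0/\beta)\delta_\beta+\pi(\lambda)\,d\lambda$. For $\beta<\lambda\le A$ set
\begin{gather*}
w(\lambda)=\int_{[\beta,\lambda)}x\,e^{-\theta(\lambda-x)}\,m(dx),\qquad
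D(\lambda)=\alpha(\lambda-\beta)\pi(\lambda),\\
H(\lambda)=\frac{\lambda-\beta}{F(\lambda)}=e^{\lambda/\alpha}(\lambda-\beta)^b .
\end{gather*}
One may think of $w$ and $D$ as the rates at which $\lambda$ is crossed upwards
by an attack and downwards by the flow. By \eqref{e:K0}, $w(A)=K_0$. By
\eqref{e:rec}, $\sum_{n\ge1}\nu_n$ has density $\theta w$, so \eqref{e:U} gives a
continuous version of $\pi$ with
\begin{equation}\label{e:D}
D(\lambda)=\theta H(\lambda)\int_\lambda^A\frac{w(x)}{H(x)}\,dx .
\end{equation}
Since $H'/H=\lambda/(\alpha(\lambda-\beta))$, both $D$ and $w$ have derivative
$\lambda\pi-\theta w$. Comparing their values at $A$ yields $w=D+K_0$. Hence
\eqref{e:D} gives $(D/H)'=-\theta(D+K_0)/H$, that is,
\[
\big(e^{\theta\lambda}D/H\big)'=-\theta K_0\,e^{\theta\lambda}/H .
\]
Integrating over $(\lambda,A)$, with $D(A)=0$, proves \eqref{e:piexp}.

Finally, the substitution $u=\beta+v$, $\lambda=\beta+vz$ gives
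\[
\int_\beta^A\pi(\lambda)\,d\lambda
=\frac{K_0\theta}{\alpha}\int_0^{A-\beta}\!\!\int_0^1z^{b-1}e^{cv(1-z)}\,dz\,dv
=\frac{K_0\theta}{\alpha}K_3,
\]
where we expanded the exponential and used
$\int_0^1z^{b-1}(1-z)^{k-1}\,dz=(k-1)!/(b)_k$. As $m$ has mass one,
\eqref{e:K3} follows.\qed

\end{document}
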